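# Arbitrary Fits between the Lasso and the Elastic Net on Suitable Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the Smooth Adjustment for Correlated Effects (SACE) with the Lasso as its initial estimator. Its parameter $d$ connects the Elastic Net ($d=0$) to the Lasso ($d=1$), whose fitted values are proximal maps of the response. We ask which maps can occur in between.

Take maps $f_d:\mathbb R^m\to\mathbb R^m$ of uniformly linear growth, jointly continuous for $0<d<1$, with $f_0$ and $f_1$ proximal. We construct a standardized design of rank at most $m+3$ and a 3-sparse signal for which $m$ fitted values of SACE approximate $f_d$ of the corresponding responses. The approximation is in mean square under Gaussian noise, simultaneously at both endpoints and on a prescribed compact subinterval of $(0,1)$. The condition on the endpoints is necessary.

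On such designs, which depend on the target, the degrees of freedom can be close to any real number. The prediction risk can be larger or smaller than at both endpoints by any factor. For general designs we bound the degrees of freedom, sharply up to a constant. We also show that the residual is a homeomorphic image of the response when $d<1$ and the Lasso solution is always unique.

## 1 Introduction

Regression problems in genomics and finance often contain groups of nearly identical predictors. We work with the linear model
$$y=X\beta+\epsilon,\qquad \epsilon\sim N(0,\sigma^2I_n),$$
where $X=(X_1,\dots,X_p)$ is a fixed $n\times p$ design and $\beta$ is sparse.

The Lasso (Tibshirani, 1996) and the Elastic Net (Zou and Hastie, 2005) add a convex penalty to the squared loss. On every design, their fitted vectors are *proximal maps* of $y$. That is, they have the form
$$f(y)=\arg\min_w\Big\{\tfrac12\|y-w\|^2+g(w)\Big\}$$
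with $g$ closed, proper and convex. Moreau (1965) proved that the proximal maps are exactly the 1-Lipschitz gradients of convex functions. This structure is why the prediction error concentrates (Bellec and Tsybakov, 2017), and why the degrees of freedom lie between $0$ and the rank of $X$.

Following the idea of Liu (1993), Yang and Yang (2019) added a reversed penalty $-d\,b^{\mathsf T}\theta$ to the Elastic Net, where $b$ is an initial estimator. After completing the square, their SACE estimator is
$$\hat\beta_d=\arg\min_\theta\Big\{\tfrac12\|y-X\theta\|^2+\lambda\|\theta\|_1+\tfrac12\|\theta-db\|^2\Big\},\qquad d\in[0,1].\tag{1}$$
As in their theorems, we let $b$ be a Lasso solution with the same $\lambda$. Then $\hat\beta_0$ is the naive Elastic Net and $\hat\beta_1=b$.

The method is presented as a smooth adjustment that is linear in $d$. It is affine in $d$ as long as the signs of the coefficients stay fixed. If it were affine on all of $[0,1]$, its fit would be an average of two proximal maps, and hence proximal. This suggests a question: *what does the SACE fit inherit from its two endpoints?*

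We show that, given three spare dimensions and a suitable design, it inherits nothing that is visible in mean square. The two endpoints can approximate any two proximal maps. At the same time, the fits on a compact subinterval of $(0,1)$ can approximate any continuous family of maps of linear growth.

The closest earlier results are of two kinds.

- **Universality of optimization problems.** Hempel, Goulart and Lygeros (2013) showed that every continuous piecewise affine function is a linear image of the solution of a parametric linear program. Jin et al. (2023) proved approximation theorems for linear and quadratic programs. In those works the program and its output map are chosen freely. Here the estimator is prescribed, and its output is the fit to the very observations that form its input. For a single convex penalty, Moreau's theorem rules out universality in this setting.
- **Irregular and two-stage fits.** Janson, Fithian and Hastie (2015) showed that projection onto a nonconvex set can have arbitrarily large degrees of freedom. Such a projection is still a monotone map. For related two-stage methods, Mikkelsen and Hansen (2018) and Bernardi, Canale and Stefanucci (2025) give degrees of freedom formulas, while Chzhen, Hebiri and Salmon (2019) and Liu (2026) give prediction bounds. We know of no earlier description of the fits that such a method can attain.

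Section 2 states the results. Section 3 explains the mechanism with five predictors, and Section 4 discusses limitations. The proofs follow in the supplementary material.

## 2 Methodology and Main Results

A design is *standardized* if $X_j^{\mathsf T}X_j=n$ for all $j$. We always take $\lambda>0$, write $t=1-d$ and $\hat y_d=X\hat\beta_d$, and use $\|\cdot\|$ for the Euclidean norm. The *risk* of a fit $\hat y$ is $E\|\hat y-X\beta\|^2$. Its *degrees of freedom* are $\mathrm{df}(\hat y)=\sigma^{-2}E[\epsilon^{\mathsf T}\hat y]$.

### 2.1 The fits that SACE can produce

A *target* is a family of continuous maps $f_d:\mathbb R^m\to\mathbb R^m$, $d\in[0,1]$, with two properties:

- $f_d(x)$ is jointly continuous on $\mathbb R^m\times(0,1)$.
- $\|f_d(x)\|\le C_0(1+\|x\|)$ for some constant $C_0$.

No continuity in $d$ is required at the endpoints. Let $x$ denote the first $m$ coordinates of $y$ and $z$ the next three. Put $\mathbf 1=(1,1,1)^{\mathsf T}$ and $D_\delta=\{0\}\cup[\delta,1-\delta]\cup\{1\}$.

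**Theorem 1.** *Fix $\sigma>0$, a target $(f_d)$ and a finite nonempty set $\Theta\subset\mathbb R^m$.*

*(a) Suppose that $f_0$ and $f_1$ are proximal maps, and let $0<\delta<1/2$. Then there exist $p$, $N$ and 3-sparse vectors $\beta^\vartheta\in\mathbb R^p$, $\vartheta\in\Theta$, with the following property. Whenever $N\le\lambda\le n/N$, there is a standardized $n\times p$ design, zero outside its first $m+3$ rows, such that under each model $y=X\beta^\vartheta+\epsilon$ we have $Ex=\vartheta$ and*
$$E\,\sup\Big\|\hat y_d-\Big(f_d(x),\ z-\frac{\lambda}{\sqrt n}\mathbf 1,\ 0\Big)\Big\|^2<\delta.\tag{2}$$
*The supremum is over $d\in D_\delta$ and over all Lasso solutions $b$.*

*(b) Conversely, fix $\vartheta\in\mathbb R^m$ and $\iota\in\{0,1\}$. Suppose that, by choosing $X,\beta,\lambda$ with $Ex=\vartheta$, the first $m$ coordinates of $\hat y_\iota$ can be made arbitrarily close to $f_\iota(x)$ in mean square. Then $f_\iota$ is a proximal map.*

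The construction has the following features.

- **Grouped predictors.** The columns form three nearly orthogonal groups, one of them a singleton. Correlations within a group are close to one, and each group contains one relevant variable.
- **Usual tuning.** Neither $p$ nor $\beta^\vartheta$ depends on $n$. For large $n$ we may therefore take $\lambda=4\sigma\sqrt{n\log p}$, and then $\|\beta^\vartheta\|_\infty\le\lambda/4$. These are the assumptions of Theorem 2 of Yang and Yang (2019), apart from the restricted eigenvalue condition.
- **High dimensions.** Any columns supported on the remaining rows may be appended without changing the first $m+3$ fitted values. By rotation, the $m+3$ rows may be replaced by any orthonormal directions.
- **No reliance on ties.** Inequality (2) holds for every Lasso solution and survives small perturbations of $X$.
- **Spare rows are needed.** Comparing (1) with its value at $db$, and using convexity of the Lasso objective, gives $\|y-\hat y_d\|\le\|y\|$. Hence a design supported on the first $m$ rows cannot approximate $f_d(x)=-x$.

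**Corollary 1.** *Fix $\sigma>0$, $M>0$ and $0<\delta<1/2$. Each of the following occurs for some standardized design and some $\lambda$.*

*(i) Given a bounded continuous $\phi:(0,1)\to\mathbb R$, the design has rank at most four and, for some 3-sparse $\beta$, $|\mathrm{df}(\hat y_d)-\phi(d)|\le\delta$ for all $d\in[\delta,1-\delta]$. Both endpoints have degrees of freedom within $\delta$ of $3$.*

*(ii) For some 3-sparse $\beta$, the risks of $\hat y_0$ and $\hat y_1$ are at most $4\sigma^2$, and the risk of $\hat y_{1/2}$ is at least $M\sigma^2$.*

*(iii) Over some finite set of 3-sparse vectors, the maximum risk of $\hat y_{1/2}$ is at most $4\sigma^2$, and that of every 1-Lipschitz function of $y$ is at least $M\sigma^2$.*

The lower bound in (iii) covers least squares with any nonrandom convex penalty, and any fixed average of such fits. Parts (ii) and (iii) use a $\lambda$ that is small compared with $\sigma\sqrt n$.

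### 2.2 What holds for general designs

The next result shows that a large departure from proximal maps requires a large estimation error of the Lasso. Highly correlated designs, for which SACE was proposed, are where such errors occur.

**Theorem 2.** *Let $X$ have rank $r$, and let $b$ be a measurable choice of Lasso solution. There is a proximal map $\check y_d$, depending on $\beta$, such that $\|\hat y_d-\check y_d\|\le\frac d2\|b-\beta\|$ for all $y$. Moreover,*
$$-\Xi\le\mathrm{df}(\hat y_d)\le r+\Xi,\qquad \Xi=\frac d{2\sigma}\big(r\,E\|b-\beta\|^2\big)^{1/2}.$$
*For each $d\in(0,1)$ and integer $k\ge1$, there are standardized problems with $p=5k$ and arbitrarily large $\Xi$ in which $\mathrm{df}(\hat y_d)\le-\Xi/6$. There are others in which $\mathrm{df}(\hat y_d)\ge r+\Xi/6$.*

Although monotonicity and the Lipschitz bound are lost, a topological property of the Elastic Net survives. Let $S$ and $\hat S$ be the supports of $b$ and $\hat\beta_d$.

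**Theorem 3.** *Suppose that the Lasso solution is unique for every $y$, and let $d\in[0,1)$. Then $y\mapsto y-\hat y_d$ is a piecewise affine homeomorphism of $\mathbb R^n$. Almost everywhere, its Jacobian determinant is*
$$\frac{(1-d)^{|S\cap\hat S|}}{\det(I+X_{\hat S}^{\mathsf T}X_{\hat S})}\in(0,1].$$

The uniqueness condition holds when the columns are in general position (Tibshirani, 2013).

Stability can be restored by centering the $\ell_1$ penalty at $db$ as well. This amounts to refitting a residual, as in the boosted Lasso of Chzhen, Hebiri and Salmon (2019).

**Proposition 1.** *Let $\tilde\beta_d$ minimize (1) with $\|\theta\|_1$ replaced by $\|\theta-db\|_1$. Then $\tilde\beta_0=\hat\beta_0$ and $\tilde\beta_1=b$, and the residual $y-X\tilde\beta_d$ is 1-Lipschitz in $y$ on every design. If $\hat\beta_{d,j}/b_j\ge d$ for all $j\in S$, then $\tilde\beta_d=\hat\beta_d$.*

## 3 An Example with Five Predictors

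Within a highly correlated group, the data essentially fix the sum of the coefficients. What remains is how that sum is shared. This leads to a reduced problem.

Take disjoint finite sets $J_1,J_2$ with union $J$, totals $B_1,B_2>0$, a matrix $A$ with columns $a_j\in\mathbb R^m$ for $j\in J$, and vectors $c,h\in\mathbb R^J$. Let $\mathcal P$ be the set of $\theta\ge0$ with $\sum_{j\in J_\nu}\theta_j=B_\nu$ for $\nu=1,2$. The *group problem* is
$$\begin{aligned}\theta^1&\in\arg\min_{\theta\in\mathcal P}\ \tfrac12\|x-A\theta\|^2+c^{\mathsf T}\theta,\\ \theta^d&=\arg\min_{\theta\in\mathcal P}\ \tfrac12\|x-A\theta\|^2+(c+th)^{\mathsf T}\theta+\tfrac12\|\theta-d\theta^1\|^2.\end{aligned}\tag{3}$$
At $d=1$ the second line returns $\theta^1$. Lemma 1 below shows that every group problem is a limit of standardized SACE problems with one more predictor and three more nonzero rows.

**Example 1.** Fix $d\in(0,1)$, $m=1$ and $a\in\{-1,1\}$. Let $J_2$ be a single index with $B_2=1$ and $a_j=c_j=h_j=0$. On $J_1=\{+,-,0\}$ take $B_1=B$ and
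$$(a_j)=(B^{-2},-B^{-2},a),\qquad c=(0,0,B),\qquad c+th=(0,2B,0).$$
The true coefficients on $J_1$ are $(B/2,B/2,0)$, so $x\sim N(0,\sigma^2)$. Write $\pi=\theta_{J_1}/B$.

The first stage has a unique solution. Indeed, $A\theta^1$ and $c^{\mathsf T}\theta^1$ are unique, and the three points $(a_j,c_j)$ are affinely independent. For fixed $x\ne0$ and large $B$, the optimality conditions show that $\pi^1$ is the vertex indexed by the sign of $x$.

Divided by $B^2$, the second objective converges uniformly, as $B\to\infty$, to
$$\tfrac12\pi_0^2+2\pi_-+\tfrac12\|\pi-d\pi^1\|^2 .$$
Its minimizer on the simplex has $\pi_-=0$ and $\pi_0=(1-d\pi^1_+)/3$. Therefore
$$A\theta^d/B\longrightarrow\frac a3\big(1-d\,1\{x>0\}\big).\tag{4}$$

The Lasso chooses between two almost identical predictors, and its own fit hardly depends on the choice. The second stage keeps one of them and deletes the other. The deleted weight passes to other predictors and moves the fit by an amount of order $B$, in either direction. Theorem 1 turns this switch into a lookup table.

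## 4 Discussions

With the Lasso as its initial estimator, SACE need not behave like a compromise between the Lasso and the Elastic Net. In the sense of Theorem 1, the only restriction on a target is that its two endpoints be proximal maps. Design-free guarantees for convex penalties therefore cannot be transferred to SACE merely because (1) is strongly convex. Theorem 2 bounds the discrepancy by the error of the initial estimator. Proposition 1 gives a condition, checkable from the output, under which SACE agrees with a stable estimator.

Our designs are built for the target. They may need very many columns and very unequal coefficients, and we make no claim about typical data. We have not determined whether one or two spare rows would suffice in place of three. Nor have we treated the nonconvex variant GSACE.

## Supplementary Material: Proofs

### S.1 Embedding the group problem

Fix the data of (3). Let $N\le\lambda\le n/N$ and $L=\sqrt N$. Limits in this subsection are taken as $N\to\infty$, uniformly over these $(n,\lambda)$. Let $e_1,e_2,e_3$ be the standard basis of $\mathbb R^3$.

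For $\nu=1,2$, the map $v\mapsto(\|v\|^2,\mathbf 1^{\mathsf T}v,e_3^{\mathsf T}v)$ sends $e_\nu$ to $(1,1,0)$ and has an invertible derivative there. For large $N$ and $j\in J_\nu$, its local inverse gives $v_j\to e_\nu$ with
$$\|v_j\|^2=1-\|a_j\|^2/n,\qquad \mathbf 1^{\mathsf T}v_j=1-c_j/\lambda,\qquad e_3^{\mathsf T}v_j=-h_j/L.\tag{5}$$
Add an index $*$ with $a_*=0$ and $v_*=e_3$. The columns $X_j=(a_j,\sqrt n\,v_j,0)$ form a standardized design.

Take $\beta=(\beta_J,L)$ with a fixed $\beta_J\in\mathcal P$. Let $\bar\epsilon=(\epsilon_x,\epsilon_z)$ be the first $m+3$ noise coordinates. Then $x=A\beta_J+\epsilon_x$ does not depend on $N$. Define $\Delta_d$ by
$$\hat y_d=\big(A\hat\beta_{d,J},\ z-\lambda\mathbf 1/\sqrt n+\Delta_d,\ 0\big).$$

**Lemma 1.** *(i) There is a constant $C$ such that, for all large $N$ and all $d$, $\bar\epsilon$ and Lasso solutions $b$,*
$$\|b-\beta\|+\|\hat\beta_d-\beta\|+\|\Delta_d\|\le C(1+\|\bar\epsilon\|^4).$$
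*(ii) Fix $\bar\epsilon$. Along any sequence with $N\to\infty$ and $d$ convergent, and for any Lasso solutions, $\Delta_d\to0$ and $b_*-L\to0$. Every limit point of $(b_J,\hat\beta_{d,J})$ solves (3) at the limiting value of $d$.*

*Proof.* We treat both stages together, with $\chi=0$ for the Lasso and $\chi=1$ for SACE. Let $V$ have columns $v_j$, $j\in J\cup\{*\}$, and let $V_\infty$ be its limit. For a coefficient vector $\theta$, write $\bar\theta=(\theta_J,\theta_*-L)$, and let $\theta^-$ be its negative part. Put
$$\ell=\lambda\mathbf 1+\chi tLe_3,\qquad \zeta=V\bar\beta-\ell/n\to(B_1,B_2,0),$$
$$w(\theta)=z-\sqrt nV\theta-\ell/\sqrt n=\epsilon_z+\sqrt n(\zeta-V\bar\theta).$$

Up to a constant, $\frac12\|z-\sqrt nV\theta\|^2$ equals $\frac12\|w(\theta)\|^2-\ell^{\mathsf T}V\theta$. By (5), $\ell^{\mathsf T}v_j=\lambda-c_j-\chi th_j$ for $j\in J$, and $\ell^{\mathsf T}v_*=\lambda+\chi tL$. Also $\theta_*-db_*=\bar\theta_*-d\bar b_*+tL$. Hence the objective equals a constant plus $G+Q$, where
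$$G(\theta)=\tfrac12\|x-A\theta_J\|^2+(c+\chi th)^{\mathsf T}\theta_J+\tfrac\chi2\|\bar\theta-d\bar b\|^2,$$
$$Q(\theta)=\tfrac12\|w(\theta)\|^2+2\lambda\|\theta^-\|_1 .$$

We next construct comparison points. Let $\theta^\circ\in\mathcal P$ and $\zeta'\to(B_1,B_2,0)$. For $\bar\theta=(s_1\theta^\circ_{J_1},s_2\theta^\circ_{J_2},s_3)$, the equation $V\bar\theta=\zeta'$ is a linear system in $s$ whose matrix tends to $\mathrm{diag}(B_1,B_2,1)$. So for large $N$ there is a vector $\theta$ with
$$\theta\ge0,\qquad V\bar\theta=\zeta',\qquad\bar\theta\to(\theta^\circ,0).\tag{6}$$

Now let $\theta$ be a minimizer, and put $Z=1+\|\bar\epsilon\|^2+\chi\|\bar b\|^2$. Comparison with (6) for $\zeta'=\zeta$ gives $G+Q\le CZ$. Since $G\ge-C\|\bar\theta\|$, we get $Q\le CZ+C\|\bar\theta\|$.

We also have $\|\bar\theta\|_1\le\|V_\infty\bar\theta\|_1+2\|\theta^-\|_1$ and $\|w(\theta)\|\le1+Q$. Thus
$$\|\bar\theta\|\le o(1)\|\bar\theta\|+CZ+C(n^{-1/2}+\lambda^{-1})Q\le o(1)\|\bar\theta\|+CZ,$$
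where the $o(1)$ terms do not depend on $\bar\epsilon$, $d$ or $b$. It follows that $\|\bar\theta\|+Q\le CZ$.

Apply this first with $\chi=0$ and then with $\chi=1$. Since $\Delta_d=-w(\hat\beta_d)-tLe_3/\sqrt n$ and $L/\sqrt n\le N^{-1/2}$, part (i) follows.

For (ii), pass to a subsequence along which the shifted minimizers $\bar\theta$ of both stages converge. Boundedness of $Q$ forces each limit into $\mathcal P\times\{0\}$. The points (6) with $\zeta'=\zeta+\epsilon_z/\sqrt n$ have $Q=0$. Comparison with them shows that $\lim G+\limsup Q$, evaluated at the minimizers, is at most the objective in (3) at any $\theta^\circ\in\mathcal P$. So the limit is optimal and $Q\to0$. Again we apply this first with $\chi=0$ and then with $\chi=1$. ∎

### S.2 Discretizing a proximal map

**Lemma 2.** *Let $f$ be the proximal map of $g$, and let $w_l=f(x_l')$ for finitely many points $x'_l$. Suppose that a probability vector $\rho$ minimizes $\frac12\|x-\sum_l\rho_lw_l\|^2+\sum_l\rho_lg(w_l)$. Then $\|\sum_l\rho_lw_l-f(x)\|\le\min_l\|x-x_l'\|$.*

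*Proof.* The function $\Phi_x(w)=\frac12\|x-w\|^2+g(w)$ is 1-strongly convex. With $w=f(x)$,
$$\begin{aligned}\Phi_x(w_l)-\Phi_x(w)&=\Phi_{x'_l}(w_l)-\Phi_{x'_l}(w)+(x-x'_l)^{\mathsf T}(w-w_l)\\&\le-\tfrac12\|w-w_l\|^2+\|x-x_l'\|\,\|w-w_l\|\le\tfrac12\|x-x_l'\|^2.\end{aligned}$$
Convexity of $g$ and optimality of $\rho$ give $\Phi_x(\sum_l\rho_lw_l)\le\min_l\Phi_x(w_l)$. Strong convexity at the minimizer $w$ finishes the proof. ∎

### S.3 Proof of Theorem 1

For (a), we build a group problem whose fit $A\theta^d$ is close to $f_d(x)$. The first group handles the interior values of $d$. In it, the Lasso selects one of several columns, called *encoders*, according to the location of $x$. That choice determines a scalar in the second stage, which other columns, called *decoders*, turn into the required fit. The second group handles the endpoints.

We use two standard devices: nearest-neighbor search is a linear minimization, and piecewise linear functions are sums of hinge functions. Below, $x\sim N(\vartheta,\sigma^2I)$, and each requirement is imposed for all $\vartheta\in\Theta$.

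**Step 1. Discretization.** Fix a small $\omega\in(0,1)$. Replace $f_1$ by $(1-\omega)f_1$. This is again proximal by Moreau's theorem, and it differs from the original by $O(\omega)$ in $L^2$. Let $g_0,g_1$ be convex functions whose proximal maps are $f_0$ and the new $f_1$. The map $T(x)=x-f_1(x)$ now satisfies
$$\omega\|x-x'\|\le\|T(x)-T(x')\|\le2\|x-x'\|.$$

Choose $R$ with $E[(1+\|x\|)^2;\|x\|>R]\le\omega^2$, and let $\mathcal B=\{\|x\|\le R\}$. Choose distinct points $x_1,\dots,x_I\in\mathcal B$ and put $\xi_i=T(x_i)$. By uniform continuity, we can take them so dense that, whenever $x\in\mathcal B$ and $\xi_i$ is nearest to $T(x)$,
$$\|f_d(x_i)-f_d(x)\|\le\omega\quad\text{for all }d\in[\delta,1-\delta].\tag{7}$$

Let $\mathcal G$ be the set of $x\in\mathcal B$ for which $T(x)$ is farther than $2\gamma$ from every hyperplane bisecting two of the $\xi_i$. Since $T^{-1}$ is Lipschitz, the preimages of these hyperplanes are null sets. We can therefore fix $\gamma\in(0,\omega]$ with $P(\mathcal B\setminus\mathcal G)\le\omega^2/(1+R)^2$.

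**Step 2. The lookup table.** Write $\tau=d/t$ and $W=[2+\delta,\,2+3\delta/2]$. Choose distinct numbers $q_i$ with $1+q_i$ in the interior of $W$. Choose $\kappa>0$ so small that the injective maps
$$d\mapsto1+q_i-\kappa\tau,\qquad d\in[\delta,1-\delta],$$
have disjoint images in the interior of $W$. On these images define
$$F(1+q_i-\kappa\tau)=f_d(x_i)/t.$$
Set $F=0$ at the ends of $W$ and outside $W$, and interpolate linearly across the gaps. Then $F$ is continuous and $\|F\|\le C_0(1+R)/\delta$.

Take a grid $H_1<\dots<H_K$ of $W$, containing both ends, so fine that the piecewise linear interpolant $\bar F$ is within $\omega$ of $F$. Extend $\bar F$ by zero. Put
$$s_0=0,\qquad s_1=1+\delta/2,\qquad s_{k+1}=s_k+\frac{H_{k+1}-H_k}{k+2}\quad(1\le k<K),$$
$$\Lambda(s)=\sum_{k=0}^K(s-s_k)_+,\qquad\Psi(s)=s+\Lambda(s).$$
The function $\Psi$ is an increasing bijection of $\mathbb R$ with slope $k+2$ on $[s_k,s_{k+1}]$. Hence $\Psi(s_k)=H_k$ for $k\ge1$. So $\bar F\circ\Psi$ is piecewise linear with knots $s_1,\dots,s_K$ and vanishes for $s\le s_1$. We may write
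$$\bar F(\Psi(s))=\sum_{k=0}^K\alpha_k(s-s_k)_+,\qquad\alpha_k\in\mathbb R^m,\quad\alpha_0=0.\tag{8}$$
If $\Psi(s)\in W$, then $s\ge s_1$, and therefore
$$1+\delta/2\le\Lambda(s)=\Psi(s)-s\le1+\delta.\tag{9}$$

**Step 3. The group problem.** Take $B_1=B$ and $B_2=1/B$, with $B$ large. Use the probability vectors $\pi=\theta_{J_1}/B$ and $\rho=B\theta_{J_2}$ as variables. For $j\in J_\nu$, call $B_\nu a_j$ the *load* of $j$ and $\Gamma_j(d)=B_\nu(c_j+th_j)$ its *price*. Loads may be arbitrary vectors, and prices may be arbitrary affine functions of $d\in[0,1]$.

With $u=x-A\theta$, the first stage minimizes $\frac12\|u\|^2+\Gamma(1)^{\mathsf T}(\pi,\rho)$. The second minimizes
$$\tfrac12\|u\|^2+\Gamma(d)^{\mathsf T}(\pi,\rho)+\tfrac{B^2}2\|\pi-d\pi^1\|^2+\tfrac1{2B^2}\|\rho-d\rho^1\|^2.$$
We use the following indices, where $x'$ runs over a finite $\gamma$-net of $\mathcal B$.

| Group | Index | Load | Price |
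|---|---|---|---|
| 1 | encoder $i=1,\dots,I$ | $\xi_i/B$ | $\Vert\xi_i\Vert^2/(2B)+B^2tq_i$ |
| 1 | decoder $k=0,\dots,K$ | $\alpha_k$ | $B^2(ts_k+d\kappa)$ |
| 2 | type 0, one for each $x'$ | $f_0(x')$ | $g_0(f_0(x'))+Bd$ |
| 2 | type 1, one for each $x'$ | $f_1(x')$ | $g_1(f_1(x'))+Bt$ |
| 2 | idle | $0$ | $B\delta/2$ |
| 2 | signal $\vartheta\in\Theta$ | $\vartheta$ | $B$ |

**Step 4. Its solutions.** Fix $x$ and let $B\to\infty$. All estimates in this step are uniform over $d\in D_\delta$ and over first-stage solutions. The loads are bounded, and hence so is $u$. Within each group, an index with positive weight must minimize the partial derivative of the objective.

In group 2 these derivatives are $\Gamma_j(d)+O(1)$. For large $B$, therefore, $\rho$ is supported on type 0 when $d=0$, on type 1 when $d=1$, and on the idle index when $d\in[\delta,1-\delta]$.

In the first stage each decoder has price $B^2\kappa$, so $\pi^1$ is supported on the encoders. Group 1 thus contributes $O(1/B)$ to the fit at $d=1$.

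For $d<1$, the optimality condition says that $\pi$ is the Euclidean projection onto the simplex of $d\pi^1-B^{-2}\Gamma(d)+O(B^{-2})$. Hence $\pi=\tilde\pi+O(B^{-2})$, where $\tilde\pi$ is the projection of the vector with encoder entries $d\pi^1_i-tq_i$ and decoder entries $-ts_k-d\kappa$.

Projection onto the simplex adds a common constant and takes positive parts. Writing that constant as $ts+d\kappa$ gives
$$\tilde\pi_i=t(\tau\pi_i^1+s+\kappa\tau-q_i)_+\ \ \text{(encoders)},\qquad\tilde\pi_k=t(s-s_k)_+\ \ \text{(decoders)},\tag{10}$$
where $s$ is determined by requiring total weight one. By (8), the contribution of group 1 to the fit is
$$t\,\bar F(\Psi(s))+O(1/B).\tag{11}$$

*Endpoints.* At $d=0$, decoder $0$ has weight $s_+\le1$ in (10). So $s<s_1$, and (11) is $O(1/B)$. Group 1 is therefore negligible at both endpoints. Every limit point of $\rho$ then solves the problem of Lemma 2 for $f_0$ or $f_1$, respectively. For $x\in\mathcal B$,
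$$\|A\theta^\iota-f_\iota(x)\|\le\gamma+o(1),\qquad\iota=0,1.\tag{12}$$

*Interior.* Let $x\in\mathcal G$, and let $\xi_i$ be the point nearest to $T(x)$. By (12), the first-stage residual $u$ is eventually within $2\gamma$ of $T(x)$. So $\xi_i$ is also the unique point nearest to $u$. The first-stage derivative for encoder $l$ is
$$\frac{\|\xi_l-u\|^2-\|u\|^2}{2B}.$$
Thus $\pi^1$ puts all its weight on encoder $i$.

For $d\in[\delta,1-\delta]$, we claim that the value of $s$ in (10) is the solution of $\Psi(s)=1+q_i-\kappa\tau$. For this solution, $s+\kappa\tau-q_i=1-\Lambda(s)$, and (9) applies. We check the weights in (10).

- Encoder $i$ has weight $t(\tau+1-\Lambda(s))$, which is nonnegative because $\tau\ge\delta$.
- Every other encoder $l$ has weight zero, because $1-\Lambda(s)+q_i-q_l\le-\delta/2+\delta/2=0$.
- The decoders have total weight $t\Lambda(s)$.

The sum is $t(1+\tau)=1$, which proves the claim. Now (11), the definition of $F$ and (7) give
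$$\|A\theta^d-f_d(x)\|\le2\omega+o(1).\tag{13}$$

**Step 5. Passing to SACE.** Let $\mathcal E_B(x)$ be the supremum of $\|A\theta^d-f_d(x)\|$ over $d\in D_\delta$ and first-stage solutions. By (12) and (13), $\limsup_B\mathcal E_B(x)\le2\omega$ on $\mathcal G$.

For every $x$, (11) and the bounds on the type 0 and type 1 loads give $\limsup_B\mathcal E_B(x)\le C(1+R+\|x\|)$. Here $C$ depends only on $C_0$ and $\delta$. The loads are bounded uniformly in $B\ge1$, so the reverse Fatou lemma applies:
$$\limsup_BE\,\mathcal E_B(x)^2\le4\omega^2+C^2E\big[(1+R+\|x\|)^2;\,x\notin\mathcal G\big]\le(4+8C^2)\omega^2.$$
Choose $\omega$ small and then $B$ large, so that the mean square error is less than $\delta/2$, also for the original $f_1$.

Now embed this group problem as in S.1. Let $\beta^\vartheta$ put $B$ on decoder $0$, $1/B$ on the signal index $\vartheta$, and $L$ on $*$. Then $Ex=\vartheta$.

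The set $D_\delta$ is compact, and $d\mapsto f_d(x)$ is continuous on it. By Lemma 1(ii), for each fixed $\bar\epsilon$ the supremum in (2) has upper limit at most $\mathcal E_B(x)^2$, along any admissible sequence with $N\to\infty$. Lemma 1(i) supplies an integrable bound. By the reverse Fatou lemma, (2) holds for some fixed $N$ and all $N\le\lambda\le n/N$.

Finally, the solutions of both stages are locally bounded and have closed graph in $(X,y,d)$. So the suprema above are upper semicontinuous, and in particular measurable. Together with $\|\hat y_d\|\le2\|y\|$ and the reverse Fatou lemma, this also shows that (2) survives small perturbations of $X$. Part (a) is proved.

For (b), recall that $\hat y_\iota$ is a 1-Lipschitz gradient of a convex function. With the other responses held fixed, its first $m$ coordinates have the same property as a function of $x$. The other responses are independent of $x$. By Fubini's theorem, $f_\iota$ is therefore a mean square limit of proximal maps.

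A subsequence converges almost everywhere, and hence locally uniformly by equicontinuity. The convex potentials, normalized to vanish at $0$, converge as well. So the continuous map $f_\iota$ is a 1-Lipschitz gradient of a convex function, and Moreau's theorem applies. ∎

### S.4 Proof of Corollary 1

Take $m=1$, $\Theta=\{0\}$ and $f_0=f_1=0$, and let $f_d(x)=(\phi(d)-3)x$ for $0<d<1$. In the interior, the comparison vector in (2) has degrees of freedom $\phi(d)$ and risk
$$\big((\phi(d)-3)^2+3\big)\sigma^2+3\lambda^2/n.$$
At the endpoints these values are $3$ and $3\sigma^2+3\lambda^2/n$. A mean square error $\delta'$ changes the degrees of freedom by at most $2\sqrt{\delta'}/\sigma$, and the square root of the risk by at most $\sqrt{\delta'}$. Theorem 1 with a small $\delta'$ gives (i). For (ii), take $\phi$ to be a large constant, $\lambda=N$ and $n$ large.

For (iii), take $m\ge3M$, $\Theta=\{-a,a\}^m$ and $f_0=f_1=0$. For $0<d<1$, let $f_d(x)$ be $2x$ with each coordinate clipped to $[-a,a]$. Then
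$$E\|f_{1/2}(x)-\vartheta\|^2\le4a^2m\,P(|\epsilon_1|>a/2),$$
which tends to zero as $a\to\infty$. Taking $a$ large, $\delta'$ small, $\lambda=N$ and $n$ large gives the upper bound.

All signal indices have the same $\|a_j\|$, $c_j$ and $h_j$, and so the same $v_j$. The means $X\beta^\vartheta$ therefore differ only in their first $m$ coordinates.

Fix $i\le m$. Pair each $\vartheta$ having $\vartheta_i=a$ with the vector obtained by reversing that sign. Couple the two noise vectors by reversing $\epsilon_i$. On the event $-a\le\epsilon_i\le0$, the two responses are at distance $2a+2\epsilon_i$.

The $i$th coordinates of a 1-Lipschitz fit then differ by at most this amount, while the true values differ by $2a$. So the two squared errors in coordinate $i$ sum to at least $2\epsilon_i^2$. Averaging over $\Theta$ and summing over $i$, the average risk is at least $mE[\epsilon_1^2;-a\le\epsilon_1\le0]$. For large $a$ this exceeds $m\sigma^2/3\ge M\sigma^2$. ∎

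### S.5 Proof of Theorem 2

Let $\check\beta$ minimize (1) with $b$ replaced by $\beta$. The penalty is now nonrandom, so $\check y_d=X\check\beta$ is a proximal map. Put $v=\hat\beta_d-\check\beta$. Subtracting the optimality conditions and using monotonicity of $\partial\|\cdot\|_1$ gives
$$\|Xv\|^2+\|v\|^2\le d\,v^{\mathsf T}(b-\beta)\le\|v\|^2+\tfrac{d^2}4\|b-\beta\|^2 .$$
This is the first claim.

By Stein's (1981) identity, the degrees of freedom of a Lipschitz fit equal the expected trace of its Jacobian. The Jacobian of $\check y_d$ is symmetric, with rank at most $r$ and eigenvalues in $[0,1]$. Hence $0\le\mathrm{df}(\check y_d)\le r$. Since $Xv$ lies in a fixed $r$-dimensional space, the Cauchy–Schwarz inequality gives $\sigma^{-2}|E[\epsilon^{\mathsf T}Xv]|\le\Xi$.

For sharpness, embed Example 1 as in S.1, so that $p=5$ and $1\le r\le4$. Let $N\to\infty$ and then $B\to\infty$. Lemma 1, (4) and dominated convergence give
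$$\frac{\mathrm{df}(\hat y_d)}B\to-\frac{ad}{3\sigma\sqrt{2\pi}},\qquad\frac{E\|b-\beta\|^2}{B^2}\to\frac12 .$$
Thus $\Xi\to\infty$ and $\liminf|\mathrm{df}(\hat y_d)|/\Xi\ge1/(3\sqrt\pi)>1/6$. The choice $a=\pm1$ gives either sign.

For general $k$, place $k$ copies on disjoint rows. Both objectives separate, so $\mathrm{df}$, $r$ and $\Xi$ are all multiplied by $k$. ∎

### S.6 Proofs of Theorem 3 and Proposition 1

*Proof of Theorem 3.* Let $\eta$ be coordinatewise soft thresholding at $\lambda$. By the optimality conditions, $u$ is the SACE residual at $y$ if and only if
$$y=u+X\eta(X^{\mathsf T}u+db),\qquad b=b(y).\tag{14}$$
The Lasso optimality conditions involve only the residual and the signs. So if $b$ is a Lasso solution with residual $w$, any $b'$ with the same sign vector is the Lasso solution at $w+Xb'$.

Fix $u$, and put $y^u=u+X\eta(X^{\mathsf T}u)$. Define $\psi_u:\mathbb R^p\to\mathbb R^p$ by
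$$\psi_u(\theta)=\theta-\eta(X^{\mathsf T}u+d\theta)+\eta(X^{\mathsf T}u).$$
This map acts coordinatewise, fixes zero and has slopes $1$ or $1-d$. It is therefore a sign-preserving bijection, and its inverse is jointly continuous in $u$ and its argument.

Writing $y=w+Xb$, equation (14) becomes $w+X\psi_u(b)=y^u$. If this holds, then $\psi_u(b)$ and $w$ are the Lasso solution and residual at $y^u$. Hence
$$y=y^u-Xb(y^u)+X\psi_u^{-1}\big(b(y^u)\big).$$
Conversely, this $y$ has Lasso solution $\psi_u^{-1}(b(y^u))$ and satisfies (14). So the residual map is a bijection. The unique solutions of both stages depend continuously on the response, so the map and its inverse are continuous.

The responses with given sign vectors of $b$ and $\hat\beta_d$ form a convex set, and there are finitely many such sets. The matrix $X_S$ has full column rank, since otherwise a small move in its null space would give a second Lasso solution. On each of these sets,
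$$b_S=X_S^+y+\text{const},\qquad(I+X_{\hat S}X_{\hat S}^{\mathsf T})u=y-dX_{\hat S}b_{\hat S}+\text{const},$$
where $X_S^+=(X_S^{\mathsf T}X_S)^{-1}X_S^{\mathsf T}$.

So the map is piecewise affine, with Jacobian $(I+X_{\hat S}X_{\hat S}^{\mathsf T})^{-1}(I-dP)$. Here $P=X_SDX_S^+$, and $D$ is the diagonal indicator of $S\cap\hat S$ within $S$. The matrix $P$ is idempotent of rank $|S\cap\hat S|$, so $\det(I-dP)=(1-d)^{|S\cap\hat S|}$. The identity $\det(I+X_{\hat S}X_{\hat S}^{\mathsf T})=\det(I+X_{\hat S}^{\mathsf T}X_{\hat S})$ completes the proof. ∎

*Proof of Proposition 1.* The vector $\tilde\beta_d-db$ is the Elastic Net solution at the response $y-dXb$. This gives the endpoints, because the Elastic Net vanishes at a Lasso residual.

It also shows that the residual map is $(\mathrm{id}-\hat y_0)\circ(\mathrm{id}-d\hat y_1)$. By Moreau's decomposition, $\mathrm{id}-f$ is proximal whenever $f$ is. Both factors are therefore 1-Lipschitz.

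Finally, let $v=\hat\beta_d-db$. The stated condition implies $\partial\|\cdot\|_1(\hat\beta_d)\subseteq\partial\|\cdot\|_1(v)$. The SACE optimality condition then gives $X^{\mathsf T}(y-X\hat\beta_d)-v\in\lambda\,\partial\|\cdot\|_1(v)$, which characterizes $\tilde\beta_d$. ∎

## References

Bellec, P. C. and Tsybakov, A. B. (2017). Bounds on the prediction error of penalized least squares estimators with convex penalty. arXiv:1609.06675.

Bernardi, M., Canale, A. and Stefanucci, M. (2025). Degrees of freedom in penalized regression: model selection with adaptive penalties. arXiv:2511.21595.

Chzhen, E., Hebiri, M. and Salmon, J. (2019). On Lasso refitting strategies. *Bernoulli* 25. arXiv:1707.05232.

Hempel, A., Goulart, P. J. and Lygeros, J. (2013). Every continuous piecewise affine function can be obtained by solving a parametric linear program. *European Control Conference*, 2657–2662.

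Janson, L., Fithian, W. and Hastie, T. (2015). Effective degrees of freedom: a flawed metaphor. *Biometrika* 102, 479–485.

Jin, M., Khattar, V., Kaushik, H., Sel, B. and Jia, R. (2023). On solution functions of optimization: universal approximation and covering number bounds. *AAAI*. arXiv:2212.01314.

Liu, G. (2026). Generalized ridge refitting for the Lasso and prediction improvement bounds. arXiv:2609.10933.

Liu, K. (1993). A new class of biased estimate in linear regression. *Communications in Statistics: Theory and Methods* 22, 393–402.

Mikkelsen, F. R. and Hansen, N. R. (2018). Degrees of freedom for piecewise Lipschitz estimators. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* 54. arXiv:1601.03524.

Moreau, J.-J. (1965). Proximité et dualité dans un espace hilbertien. *Bulletin de la Société Mathématique de France* 93, 273–299.

Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. *Annals of Statistics* 9, 1135–1151.

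Tibshirani, R. (1996). Regression shrinkage and selection via the lasso. *Journal of the Royal Statistical Society B* 58, 267–288.

Tibshirani, R. J. (2013). The lasso problem and uniqueness. *Electronic Journal of Statistics* 7, 1456–1490.

Yang, Y. and Yang, H. (2019). Smooth adjustment for correlated effects. arXiv:1901.05229.

Zou, H. and Hastie, T. (2005). Regularization and variable selection via the elastic net. *Journal of the Royal Statistical Society B* 67, 301–320.
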